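\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\numberwithin{equation}{section}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\Ka}{\mathcal K}
\newcommand{\La}{\mathcal L}
\newcommand{\Ma}{\mathcal M}
\newcommand{\Da}{\mathcal D}
\newcommand{\Ca}{\mathcal C}
\newcommand{\Na}{\mathcal N}
\newcommand{\wt}{\widetilde}

\begin{document}
\title{A criterion for the uniform convergence of the conditional covariances of Sinkhorn bridges}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For strongly log-concave marginals, the conditional covariances of Sinkhorn transitions are bounded functions that converge in the mean. We ask whether they converge uniformly. For every value of the regularization, they do so on balls of radius $o(r^{-2n})$, where $n$ is the number of iterations and $r<1$ is explicit. This radius is optimal.

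For marginal potentials with bounded Hessians, convergence is uniform on the whole space for all linear Gaussian references if and only if the smoothed Hessians of these potentials are slowly oscillating, in the sense of Tauberian theory. Otherwise it fails for a generic reference. For instance, between a Gaussian and a strongly log-concave symmetric mixture of two Gaussians, uniform convergence always holds on the line and generically fails in the plane. The same results hold for the Hessians of Sinkhorn potentials.
\end{abstract}

\section{A uniform convergence theorem}

The conditional mean of a Schr\"odinger bridge is a regularized transport map, and the conditional covariance gives its Jacobian. Sinkhorn's algorithm approximates both at every point of the space. Del Moral \cite{dm} and Greco and Tamanini \cite{gt} proved that the conditional covariances, or equivalently the Hessians of the potentials, converge exponentially fast in $\mathbb L_1$ of the marginals.

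For strongly log-concave marginals these covariances are bounded and the marginals have Gaussian tails. An exponential $\mathbb L_1$ estimate at step $n$ therefore says nothing outside a ball of radius of order $\sqrt n$. In the Gaussian model, on the other hand, the covariances do not depend on the conditioning point \cite{adm}, and so they converge uniformly. This article determines on which balls uniform convergence persists, and for which marginals it holds on the whole space.

The estimates in \cite{dm,gt} rest on the entropy decays of \cite{ccgt,dp}; see also the survey \cite{dj}. Uniform estimates for the potentials and their gradients are known on the torus \cite{gncd}. On $\RR^d$, the closest work is that of Conforti, Durmus and Greco \cite{cdg}, which includes pointwise estimates with a linearly growing weight. It covers weakly log-concave marginals, but in general requires a large enough regularization. We assume strong log-concavity and allow any regularization. We know of no earlier result on the radius of uniform convergence, or on a criterion for it to be infinite.

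We first fix the model. Let $\mu(dx)=e^{-U(x)}dx$ and $\eta(dy)=e^{-V(y)}dy$ be probability measures on $\RR^d$, with $C^2$ potentials such that
\begin{equation}\label{low}
\nabla^2U\geq a_uI\quad\mbox{and}\quad\nabla^2V\geq a_vI\quad\mbox{for some }a_u,a_v>0 .
\end{equation}
A \emph{reference} is a triple $(\alpha,\beta,\tau)$ with $\alpha\in\RR^d$, $\beta$ an invertible matrix and $\tau$ a positive definite matrix. Let $\Ka_0(x,\cdot)$ be the Gaussian law with mean $\alpha+\beta x$ and covariance $\tau$. The Sinkhorn transitions $\Ka_n$ are defined by Bayes' rule:
\begin{align*}
\mu(dx)\Ka_{2n}(x,dy)&=(\mu\Ka_{2n})(dy)\,\Ka_{2n+1}(y,dx),\\
\eta(dy)\Ka_{2n+1}(y,dx)&=(\eta\Ka_{2n+1})(dx)\,\Ka_{2n+2}(x,dy).
\end{align*}
The Schr\"odinger bridge $P_{\mu,\eta}$ is the coupling of $\mu$ and $\eta$ with least relative entropy with respect to $\mu(dx)\Ka_0(x,dy)$. We write
$$
P_{\mu,\eta}(d(x,y))=\mu(dx)\La_0(x,dy)=\eta(dy)\La_1(y,dx)\quad\mbox{and}\quad \La_{n+2}:=\La_n .
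$$
Let $m_n(z),\sigma_n(z)$ be the mean and the covariance of $\delta_z\Ka_n$, and let $\bar m_n(z),\bar\sigma_n(z)$ be those of $\delta_z\La_n$. Set
\begin{equation}\label{def-r}
\chi:=\tau^{-1}\beta,\qquad \kappa:=\frac{\Vert\chi\Vert}{\sqrt{a_ua_v}},\qquad\mbox{and let $r\in(0,1)$ solve}\quad \frac1r-r=\frac1\kappa .
\end{equation}
The bridge depends on the reference only through $\chi$. We denote by $\Da_2$ the $2$-Wasserstein distance, and by $M^2$ the larger of the second moments of $\mu$ and $\eta$.

\begin{theo}\label{th1}
Assume (\ref{low}). There is a constant $c$, depending only on $a_u,a_v,\Vert\chi\Vert,\Vert\beta\Vert$, such that for all $n\geq1$ and $z\in\RR^d$,
\begin{equation}\label{pointwise}
\Da_2(\delta_z\Ka_n,\delta_z\La_n)+\Vert\sigma_n(z)-\bar\sigma_n(z)\Vert_F
\leq c\left(r^n(\Vert\alpha\Vert+M)+r^{2n}\Vert z\Vert\right).
\end{equation}
In particular, $\sigma_n-\bar\sigma_n\to0$ uniformly on $\{\Vert z\Vert\leq R_n\}$ whenever $r^{2n}R_n\to0$.
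\end{theo}

The condition on $R_n$ cannot be weakened, even for almost constant Hessians. The next statement covers every heat kernel, for which $\beta=1$.

\begin{theo}\label{th2}
Let $d=1$, $a_u=a_v=1$ and $b>1$. Fix a reference with $0<\beta\neq r$, and radii $R_n$ with $\limsup_n r^{2n}R_n>0$. There are smooth potentials with $1\leq U'',V''\leq b$, one of them quadratic, such that
$$
\limsup_{n\to\infty}\ \sup_{|z|\leq R_n}|\sigma_n(z)-\bar\sigma_n(z)|>0 .
$$
\end{theo}

For a map $\Theta$ from $\RR^d$ to a normed space we set
$$
\mathrm{osc}_\Theta(\delta):=\sup\left\{\Vert\Theta(\wt w)-\Theta(w)\Vert~:~\Vert\wt w-w\Vert\leq\delta(1+\Vert w\Vert)\right\}.
$$
We call $\Theta$ \emph{slowly oscillating} if $\mathrm{osc}_\Theta(\delta)\to0$ as $\delta\to0$. For continuous functions on a half-line, this is Schmidt's Tauberian condition \cite{schmidt,bgt}. Let $g$ be the standard Gaussian density on $\RR^d$. Write $\Da_2^\circ$ for the Wasserstein distance between two laws after each has been centered, and $\Vert\sigma\Vert_\infty:=\sup_z\Vert\sigma(z)\Vert_F$. Our main result is the following dichotomy.

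\begin{theo}\label{th3}
Assume (\ref{low}), and that $\nabla^2U,\nabla^2V\leq bI$ for some $b$. The following assertions are equivalent.
\begin{itemize}
\item[(i)] The functions $\nabla^2(U*g)$ and $\nabla^2(V*g)$ are slowly oscillating.
\item[(ii)] For every reference, $\sup_z\Da_2^\circ(\delta_z\Ka_n,\delta_z\La_n)\to0$.
\item[(iii)] For every reference, $\Vert\sigma_n-\bar\sigma_n\Vert_\infty\to0$.
\item[(iv)] For some $\alpha$ and some invertible $\chi$, the set of $\tau$ such that $\Vert\sigma_n-\bar\sigma_n\Vert_\infty\to0$ for the reference $(\alpha,\tau\chi,\tau)$ is not meager in the cone of positive definite matrices.
\end{itemize}
If $\mathrm{osc}_{\nabla^2U}(\delta)+\mathrm{osc}_{\nabla^2V}(\delta)=O(\delta^\gamma)$ for some $\gamma\in(0,1]$, then (ii) and (iii) hold with an exponential rate.
\end{theo}

Varying $\tau$ in (iv) amounts to computing one bridge from different quadratic initial potentials. Section~\ref{sec-ill} gives examples, and shows that ``not meager'' cannot be replaced by ``not empty''.

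The proofs couple two Markov chains that use the transitions in decreasing order of their index. Displacement convexity \cite{mccann} makes a quadratic form monotone along the coupled chains. This is a probabilistic version of the invariant cone method for symplectic maps and Riccati equations \cite{woj,bougerol}. The category argument for (iv) is modeled on proofs of Karamata's uniform convergence theorem \cite{bgt}.

\section{Some basic notation}

We write $\Vert\cdot\Vert$ for the Euclidean and spectral norms, $\Vert\cdot\Vert_F$ for the Frobenius norm, and $\mathrm{Var}(Z):=\EE\Vert Z-\EE Z\Vert^2$. Suppose that $Z$ has density proportional to $e^{-F}$, with $\nabla^2F\geq aI>0$. The Brascamp--Lieb inequality \cite{bl} gives
\begin{equation}\label{BL}
\mathrm{Cov}(Z)\leq\EE\left(\nabla^2F(Z)^{-1}\right)\leq I/a ,
\end{equation}
and $\EE\Vert Z-\EE Z\Vert^4$ is bounded in terms of $a$ and $d$. If also $\nabla^2F\leq BI$, then $\EE\nabla F(Z)=0$ and the Cram\'er--Rao inequality gives $\mathrm{Cov}(Z)\geq I/B$. These two covariance inequalities were applied to entropic potentials in \cite{cp}.

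To treat both parities together, put
$$
(\Phi_k,a_k,\chi_k):=(V,a_v,\chi)\ \mbox{ for even }k,\qquad
(\Phi_k,a_k,\chi_k):=(U,a_u,\chi^\top)\ \mbox{ for odd }k .
$$
A \emph{Sinkhorn sequence} for $(U,V)$ is a sequence of transitions $(\Ma_k)_{k\geq0}$ built from a strongly convex $C^2$ function $F_0$ by
\begin{equation}\label{seq}
\begin{gathered}
\Ma_k(z,dw)=e^{\langle\chi_kz,w\rangle-F_k(w)-f_k(z)}dw,\qquad F_{k+1}=\Phi_{k+1}+f_k,\\
f_k(z):=\log\int e^{\langle\chi_kz,w\rangle-F_k(w)}dw .
\end{gathered}
\end{equation}
Each $f_k$ is convex, so $\nabla^2F_k\geq a_kI$ for $k\geq1$. By (\ref{BL}), each $\nabla f_k$ is Lipschitz.

The choice $F_0(y)=\langle y-\alpha,\tau^{-1}(y-\alpha)\rangle/2$ gives $(\Ka_k)$. In that case
\begin{equation}\label{der}
\nabla f_k=\chi_k^\top m_k=\chi_{k+1}m_k\quad\mbox{and}\quad\nabla^2f_k=\chi_k^\top\sigma_k\chi_k .
\end{equation}
The bridge has a density of the form $\exp(\langle\chi x,y\rangle-\bar F_1(x)-\bar F_0(y))$, see \cite[Theorem 4.2]{nutz}. The marginal constraints show that the corresponding convex functions $\bar f_k$ are finite almost everywhere, hence everywhere, and that we may take $\bar F_{k+1}=\Phi_{k+1}+\bar f_k$. Thus $(\La_k)$ is a $2$-periodic Sinkhorn sequence, and (\ref{der}) also holds with bars.

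\section{Proof of Theorem~\ref{th1}}

\subsection{A coupling inequality}

\begin{lem}\label{lem-one}
Let $\nabla^2\Phi\geq aI>0$. Let $h,\wt h$ be $C^1$ functions whose gradients grow at most linearly, with $\Phi+h$ and $\Phi+\wt h$ strongly convex. Let $(Y,\wt Y)$ be the optimal quadratic coupling of the laws proportional to $e^{-\Phi-h}$ and $e^{-\Phi-\wt h}$, and put $\xi=\wt Y-Y$. Then
$$
a\,\EE\Vert\xi\Vert^2+\EE\langle\nabla\wt h(\wt Y)-\nabla h(Y),\xi\rangle\leq0 .
$$
\end{lem}
\begin{proof}
Let $p_s$ be the density of $Y_s=Y+s\xi$, and set $H(s)=\int p_s\log p_s$. By McCann's theorem \cite{mccann}, $H$ is convex on $[0,1]$. Since relative entropy is nonnegative,
\begin{align*}
H(s)+\EE(\Phi+h)(Y_s)&\geq H(0)+\EE(\Phi+h)(Y),\\
H(1-s)+\EE(\Phi+\wt h)(Y_{1-s})&\geq H(1)+\EE(\Phi+\wt h)(\wt Y).
\end{align*}
All terms are finite, by log-concavity at the endpoints and convexity in between. We have $H(s)+H(1-s)\leq H(0)+H(1)$ and
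$$
\Phi(Y_s)+\Phi(Y_{1-s})\leq\Phi(Y)+\Phi(\wt Y)-as(1-s)\Vert\xi\Vert^2 .
$$
Adding the two inequalities therefore gives
$$
as(1-s)\EE\Vert\xi\Vert^2\leq\EE\big(h(Y+s\xi)-h(Y)\big)+\EE\big(\wt h(\wt Y-s\xi)-\wt h(\wt Y)\big).
$$
Divide by $s$ and let $s\to0$.
\end{proof}

Consider Sinkhorn sequences $(\Ma_k)$ for $(U,V)$ and $(\wt\Ma_k)$ for $(\wt U,\wt V)$. They share the matrix $\chi$, and both pairs of potentials satisfy (\ref{low}). Fix $n\geq1$ and starting points $Z_{n+1}=z$, $\wt Z_{n+1}=\wt z$. For $k=n,n-1,\ldots,0$, draw $(Z_k,\wt Z_k)$ from the optimal coupling of $\Ma_k(Z_{k+1},\cdot)$ and $\wt\Ma_k(\wt Z_{k+1},\cdot)$. This coupling is unique, and so depends measurably on the two points.

We use two choices of deterministic shifts: the \emph{plain} choice $d_k=0$, and the \emph{centered} choice $d_k=\EE(\wt Z_k-Z_k)$. In both cases put
$$
\xi_k:=\wt Z_k-Z_k-d_k,\qquad e_k:=\left(a_k\EE\Vert\xi_k\Vert^2\right)^{1/2},\qquad Q_k:=\EE\langle\chi_k\xi_{k+1},\xi_k\rangle .
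$$
By the Cauchy--Schwarz inequality,
\begin{equation}\label{CS}
|Q_k|\leq\kappa\,e_ke_{k+1}.
\end{equation}
We assume that $\Delta_k:=\nabla\wt\Phi_k(\cdot+d_k)-\nabla\Phi_k$ grows at most linearly. In each application it will be zero or Lipschitz. Define $\omega_k\geq0$ by $a_k\omega_k^2=\EE\Vert\Delta_k(Z_k)\Vert^2$ in the plain case, and by $a_k\omega_k^2=\mathrm{Var}(\Delta_k(Z_k))$ in the centered case. Finally, let $q\in(0,1)$ solve $\kappa(1/q-q)=1/2$.

\begin{lem}\label{lem-cone}
For $1\leq k\leq n$ we have
\begin{equation}\label{cone}
Q_k-Q_{k-1}\geq e_k^2-\omega_ke_k .
\end{equation}
If all the $\omega_k$ vanish, then $T_k:=Q_k+Q_{k-1}$ satisfies
\begin{equation}\label{two}
T_k\leq r^2T_{k+1}\quad\mbox{and}\quad T_{k+1}\geq r^2T_k\qquad(1\leq k<n).
\end{equation}
For arbitrary $\omega_k$, if $z=\wt z$, then for $0\leq p<n$,
\begin{equation}\label{forced}
e_n^2\leq2\sum_{k=p+1}^nq^{n-k}\omega_k^2-4q^{n-p-1}Q_p .
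\end{equation}
\end{lem}
\begin{proof}
Translations preserve optimality. Given $(Z_{k+1},\wt Z_{k+1})$, we may therefore apply Lemma~\ref{lem-one} to $(Z_k,\wt Z_k-d_k)$, with $\Phi=\wt\Phi_k(\cdot+d_k)$ and
$$
h=\Phi_k-\Phi+f_{k-1}-\langle\chi_kZ_{k+1},\cdot\rangle,\qquad
\wt h=\wt f_{k-1}(\cdot+d_k)-\langle\chi_k\wt Z_{k+1},\cdot\rangle .
$$
The vector $\nabla\wt f_{k-1}(\wt Z_k)-\nabla f_{k-1}(Z_k)$ is the conditional mean of $\chi_{k-1}^\top(\wt Z_{k-1}-Z_{k-1})$ given $(Z_k,\wt Z_k)$. Hence
$$
e_k^2+\EE\left\langle\Delta_k(Z_k)+\chi_{k-1}^\top(\wt Z_{k-1}-Z_{k-1})-\chi_k(\wt Z_{k+1}-Z_{k+1}),\,\xi_k\right\rangle\leq0 .
$$
In the centered case $\EE\xi_k=0$, so constants may be subtracted from the first argument. This proves (\ref{cone}) in both cases.

If the $\omega_k$ vanish, then (\ref{def-r}), (\ref{CS}) and (\ref{cone}) give, for any $\lambda>0$,
$$
2(1/r-r)|Q_k|\leq2e_ke_{k+1}\leq\lambda(Q_k-Q_{k-1})+\lambda^{-1}(Q_{k+1}-Q_k).
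$$
Taking $\lambda=1/r$ and using $|Q_k|\geq Q_k$ yields the first inequality in (\ref{two}). Taking $\lambda=r$ and using $|Q_k|\geq-Q_k$ yields the second.

If $z=\wt z$, then $Q_n=0$. Put $A=\sum_{k=p+1}^nq^{n-k}e_k^2$. Summation by parts and the bound $|Q_k|\leq\kappa(e_k^2+e_{k+1}^2)/2$ give
$$
\sum_{k=p+1}^nq^{n-k}(Q_k-Q_{k-1})=-q^{n-p-1}Q_p-(1-q)\sum_{k=p+1}^{n-1}q^{n-k-1}Q_k\leq-q^{n-p-1}Q_p+\frac A4 .
$$
By (\ref{cone}), the left side is at least $A/2-\frac12\sum_{k=p+1}^nq^{n-k}\omega_k^2$. Since $e_n^2\leq A$, we get (\ref{forced}).
\end{proof}

\subsection{Pointwise estimates}

In this subsection, $c$ denotes constants with the dependence allowed in Theorem~\ref{th1}.

\begin{lem}\label{lem-contr}
For any Sinkhorn sequence and any $1\leq k\leq n$,
$$
\Da_2(\delta_z\Ma_n\Ma_{n-1}\cdots\Ma_k,\ \delta_{\wt z}\Ma_n\Ma_{n-1}\cdots\Ma_k)\leq c\,r^{n-k}\Vert z-\wt z\Vert .
$$
\end{lem}
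\begin{proof}
Couple the sequence with itself, with plain shifts. Since $f_0$ is convex, we have $Q_0=\EE\langle\xi_1,\nabla f_0(\wt Z_1)-\nabla f_0(Z_1)\rangle\geq0$. By (\ref{cone}), the $Q_k$ are nonnegative and nondecreasing. From $e_n^2\leq Q_n\leq\kappa e_ne_{n+1}$ we get $Q_n\leq\kappa^2e_{n+1}^2$. Then (\ref{two}) gives
$$
e_k^2\leq T_k\leq r^{2(n-k)}T_n\leq2\kappa^2r^{2(n-k)}e_{n+1}^2 .
$$
\end{proof}

We also need a form of the covariance lemma of \cite{dm} with the spectral norm in place of the trace. For any coupling, with $\xi=\wt Y-Y$, we have $\mathrm{Cov}(\wt Y)-\mathrm{Cov}(Y)=\mathrm{Cov}(\xi,\wt Y)+\mathrm{Cov}(Y,\xi)$. Arguing row by row gives $\Vert\mathrm{Cov}(\xi,Y)\Vert_F^2\leq\Vert\mathrm{Cov}(Y)\Vert\,\mathrm{Var}(\xi)$, and likewise for $\wt Y$. By (\ref{BL}), for $n\geq1$,
\begin{equation}\label{cov}
\Vert\sigma_n(z)-\bar\sigma_n(z)\Vert_F\leq2a_n^{-1/2}\,\Da_2^\circ(\delta_z\Ka_n,\delta_z\La_n)\leq2a_n^{-1/2}\,\Da_2(\delta_z\Ka_n,\delta_z\La_n).
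\end{equation}

\begin{proof}[Proof of Theorem~\ref{th1}]
Take $\Ma_k=\La_k$, $\wt\Ma_k=\Ka_k$, $\wt z=z$ and plain shifts. The $\omega_k$ vanish, and $Q_0\leq\cdots\leq Q_n=0$. By (\ref{cone}) and (\ref{two}),
$$
e_1^2\leq-Q_0\quad\mbox{and}\quad e_k^2\leq-T_k\leq-r^{2(k-1)}T_1\leq-2r^{2(k-1)}Q_0 .
$$
Put $D^2=\EE\Vert(m_0-\bar m_0)(Z_1)\Vert^2$. The map $\chi^\top m_0$ is monotone, so
$$
-Q_0=-\EE\langle\chi\xi_1,m_0(\wt Z_1)-\bar m_0(Z_1)\rangle\leq-\EE\langle\chi\xi_1,(m_0-\bar m_0)(Z_1)\rangle\leq c\,e_1D .
$$
It follows that $-Q_0\leq cD^2$.

It remains to bound $D$. If the chain $Z$ is started from the law with density $e^{-\Phi_{n+1}}$, then $Z_1$ has law $\mu$. Integrating Lemma~\ref{lem-contr} in $\wt z$ therefore gives
\begin{equation}\label{mom}
\Da_2(\delta_z\La_n\cdots\La_1,\mu)\leq c\,r^n(M+\Vert z\Vert).
\end{equation}
The function $m_0-\bar m_0$ is Lipschitz with constant $\Vert\beta\Vert+\Vert\chi\Vert/a_v$. Its $\mathbb L_2(\mu)$ norm is at most $\Vert\alpha\Vert+(\Vert\beta\Vert+1)M$. Thus $D\leq c(\Vert\alpha\Vert+M+r^n\Vert z\Vert)$, and
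\begin{equation}\label{allk}
\big(\EE\Vert\wt Z_k-Z_k\Vert^2\big)^{1/2}\leq c\,r^k\left(\Vert\alpha\Vert+M+r^n\Vert z\Vert\right)\qquad(1\leq k\leq n).
\end{equation}
The case $k=n$, together with (\ref{cov}), proves the theorem.
\end{proof}

\section{Proof of Theorem~\ref{th2}}

We add very sparse bumps to the second derivative of a quadratic potential. A bump at distance of order $r^{-2n}$ makes a dip in both $\sigma_n$ and $\bar\sigma_n$, and the two dips are displaced by an amount of order one. Here $\chi=\kappa$, and no constant depends on the index $j$ introduced below.

\medskip\noindent\textbf{Step 1. The potentials.}
Choose $c_0>0$ and indices $n_j$, $j\geq1$, of the same parity, such that $r^{2n_j}R_{n_j}\geq c_0$ and $n_j\geq n_{j-1}+j$. We treat even indices. For odd indices, exchange $U$ and $V$ in the construction. Put $y_j=c_0r^{1-2n_j}/2$. Then $y_{j-1}\leq r^{2j}y_j$ and $y_j\geq c\,r^{-2j}$ for some $c>0$.

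Take $L$ and a smooth function $\zeta$ with $0\leq\zeta''\leq b-1$, with $\zeta=0$ on $(-\infty,-L]$ and with $\zeta'=1$ on $[L,\infty)$. Taking $n_1$ large makes the intervals $[y_i-L,y_i+L]$ disjoint. Up to normalizing constants, set
$$
U(x)=\frac{x^2}2,\qquad V(y)=\frac{y^2}2+\sum_{i\geq1}\zeta(y-y_i),\qquad V^j(y)=\frac{y^2}2+(j-1)y .
$$
Then $1\leq V''\leq b$. The function $\Delta:=(V-V^j)'$ is $(b-1)$-Lipschitz. It vanishes on $I_j:=[y_{j-1}+L,y_j-L]$, and $|\Delta|\leq j$ on $(-\infty,y_{j+1}-L]$.

\medskip\noindent\textbf{Step 2. Two Gaussian sequences.}
By (\ref{seq}), the Sinkhorn sequence for $(U,V^j)$ started from $\Ka_0$ is Gaussian. Its means are $m^j_k(z)=s_kz+t_k$ and its variances are $s_k/\kappa$, where $(s_0,t_0)=(\beta,\alpha)$ and
$$
s_k=\frac1{1/\kappa+s_{k-1}},\qquad t_k=-s_k\left(\frac{j-1}\kappa\,1_{\{k\ \mathrm{even}\}}+t_{k-1}\right).
$$
These recursions also have a $2$-periodic solution $(r,\bar t_k)$, with $\bar t_k=O(j)$. It defines a second Gaussian Sinkhorn sequence, with means $\bar m_k^j(z)=rz+\bar t_k$.

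We have $s_k-r=-rs_k(s_{k-1}-r)$ and $s_ks_{k-1}<1$. Hence $s_k\to r$ geometrically, and $\prod_k(s_k/r)$ converges to a positive number. Since $\beta\neq r$, we obtain
\begin{equation}\label{gauss}
(-1)^kr^{-2k}(s_k-r)\longrightarrow\ell\neq0\quad\mbox{and}\quad|t_k-\bar t_k|\leq Cjr^k .
\end{equation}
The second bound follows by iterating $t_k-\bar t_k=-s_k(t_{k-1}-\bar t_{k-1})+O(jr^{2k})$.

\medskip\noindent\textbf{Step 3. Comparison near a bump.}
Write $n=n_j$ and fix $u\in\RR$. We claim that, as $j\to\infty$,
\begin{equation}\label{comp}
(m_{n-1}-m^j_{n-1})(y_j+u)\to0\quad\mbox{and}\quad(\bar m_1-\bar m^j_1)(y_j+u)\to0 .
\end{equation}
Apply (\ref{forced}) with top index $n-1$, with $p=0$, plain shifts and starting point $y_j+u$. Take for $(\Ma_k)$ the first Gaussian sequence, and take $\wt\Ma_k=\Ka_k$. The two sequences have the same $f_0$, so $Q_0\geq0$. Also $\omega_k=0$ for odd $k$.

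For even $k=n-l$, with $l\geq2$, we have $\omega_k^2=\EE\,\Delta(Z_k)^2$. The variable $Z_k$ is Gaussian, with bounded variance and with mean $s_{n-1}\cdots s_{n-l}\,y_j+O(j)$. There are two ranges of $l$.
\begin{itemize}
\item If $l\leq j/2$, the mean is $r^ly_j(1+o(1))$, uniformly in $l$. It lies in $I_j$, at distance at least $c\,r^{-j}$ from the endpoints. So $\omega_k\to0$, uniformly in this range.
\item If $l>j/2$, the mean is $O(y_j)=o(y_{j+1})$, and so $\omega_k\leq Cj$.
\end{itemize}
Therefore $\sum_kq^{n-k}\omega_k^2\to0$, which proves the first limit.

For the second limit, couple the periodic Gaussian sequence with $(\La_k)$. The same bounds on $\omega_k$ hold, with $l$ the number of steps from the start. By periodicity we may let the top index tend to infinity through odd values, with $j$ fixed. By (\ref{mom}), $Q_0$ stays bounded, so the last term of (\ref{forced}) disappears. This proves (\ref{comp}).

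\medskip\noindent\textbf{Step 4. The two dips.}
By (\ref{gauss}), $(m^j_{n-1}-\bar m^j_1)(y_j+u)\to h:=-\ell c_0/(2r)\neq0$. Define $z_j$ by $\bar m^j_0(z_j)=y_j$. Then $z_j=c_0r^{-2n}/2+O(j)$ and
$$
(V^j)'(y_j+u)+\kappa\,\bar m^j_1(y_j+u)=\kappa z_j+\kappa u/r .
$$
Recall that $F_n'=V'+\kappa m_{n-1}$ and $\bar F_0'=V'+\kappa\bar m_1$. Using (\ref{comp}), we find
$$
F_n'(y_j+u)-\kappa z_j\to\frac{\kappa u}r+\zeta'(u)+\kappa h,\qquad
\bar F_0'(y_j+u)-\kappa z_j\to\frac{\kappa u}r+\zeta'(u).
$$
The second derivatives of $F_n$ and $\bar F_0$ lie in $[1,b+\kappa^2]$. Dominated convergence then gives, for each $v\in\RR$,
$$
\sigma_{n_j}(z_j+v)\to\varsigma(v-h)\quad\mbox{and}\quad\bar\sigma_{n_j}(z_j+v)\to\varsigma(v),
$$
where $\varsigma(v)$ is the variance of the law proportional to $\exp(\kappa vu-\kappa u^2/(2r)-\zeta(u))\,du$.

By (\ref{BL}), $\varsigma(v)<r/\kappa$ for every $v$. On the other hand, $\varsigma(v)\to r/\kappa$ as $v\to-\infty$. So $\varsigma$ is not periodic, and there is a $v$ with $\varsigma(v-h)\neq\varsigma(v)$. Since $|z_j+v|\leq R_{n_j}$ for large $j$, the theorem follows.\qed

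\section{Proof of Theorem~\ref{th3}}

Put $a=\min(a_u,a_v)$ and $B=b+\Vert\chi\Vert^2/a$. By (\ref{BL}) and (\ref{der}), for $n\geq2$ the Hessians of $F_n$ and $\bar F_n$ lie between $aI$ and $BI$. Hence $\sigma_n$ and $\bar\sigma_n$ lie between $I/B$ and $I/a$, and $m_n$ and $\bar m_n$ are bi-Lipschitz bijections of $\RR^d$. In this section, constants may depend on the model and on $d$.

The implication (ii)$\Rightarrow$(iii) follows from (\ref{cov}), and (iii)$\Rightarrow$(iv) follows from Baire's theorem. We prove (i)$\Rightarrow$(ii) and (iv)$\Rightarrow$(i).

\subsection{Local shapes of potentials}

Define the \emph{shape} of a function $F$ at a point $w$, and a norm on shapes, by
$$
S_wF(u):=F(w+u)-F(w)-\langle\nabla F(w),u\rangle,\qquad\Vert G\Vert_*:=\sup_u\frac{\Vert\nabla G(u)\Vert}{1+\Vert u\Vert^2}.
$$
For shapes with uniformly Lipschitz gradients, convergence in this norm is locally uniform convergence of the gradients. We call $F$ \emph{slow} if the map $SF:w\mapsto S_wF$ is slowly oscillating.

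\begin{lem}\label{lem-slow}
A $C^2$ function $F$ with bounded Hessian is slow if and only if $\nabla^2(F*g)$ is slowly oscillating.
\end{lem}
\begin{proof}
One direction follows from $\nabla^2(F*g)(w)=\int\nabla S_wF(u)\,u^\top g(u)\,du$.

For the converse, let $\Vert\wt w_j-w_j\Vert=o(1+\Vert w_j\Vert)$. The fields $D_j=\nabla(S_{\wt w_j}F-S_{w_j}F)$ are uniformly Lipschitz and vanish at $0$. For each $v$, the hypothesis gives
$$
\nabla(D_j*g)(v)=\nabla^2(F*g)(\wt w_j+v)-\nabla^2(F*g)(w_j+v)\to0 .
$$
Any locally uniform limit point $D$ therefore satisfies $(\nabla D)*g=0$. The function $\nabla D$ is bounded and the Fourier transform of $g$ has no zero, so $\nabla D=0$ and $D=0$. By the Arzel\`a--Ascoli theorem, $D_j\to0$ locally uniformly.
\end{proof}

Let $\Ca$ be the set of $C^1$ functions $G$ with $G(0)=0$ and $\nabla G(0)=0$, such that $G-a\Vert\cdot\Vert^2/2$ and $B\Vert\cdot\Vert^2/2-G$ are convex. This set is compact for $\Vert\cdot\Vert_*$. For $G\in\Ca$ there is a unique $\theta$ such that the law $\nu_G(du)\propto e^{\langle\theta,u\rangle-G(u)}du$ is centered. Set $\Lambda_G(v):=\log\int e^{\langle v,u\rangle}\nu_G(du)$.

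For $n\geq2$, the centered version of $\delta_z\Ka_n$ is $\nu_G$ with $G=S_{m_n(z)}F_n$. For this $G$ we have
\begin{equation}\label{local}
S_zf_n(v)=\Lambda_G(\chi_nv)\quad\mbox{and}\quad\sigma_n(z+v)=\nabla^2\Lambda_G(\chi_nv).
\end{equation}
The same formulae hold with bars.

\begin{lem}\label{lem-inj}
The map $G\mapsto\Lambda_G$ is uniformly continuous on $\Ca$ for $\Vert\cdot\Vert_*$. For each $\epsilon>0$ there is $\epsilon_1>0$ such that, for $G,\wt G\in\Ca$,
$$
\Vert\nabla^2\Lambda_G-\nabla^2\Lambda_{\wt G}\Vert_\infty\leq\epsilon_1\quad\Longrightarrow\quad\Vert G-\wt G\Vert_*\leq\epsilon .
$$
\end{lem}
\begin{proof}
Integration by parts gives $\theta=\nu_G(\nabla G)$, so $\Vert\theta\Vert\leq B\sqrt{d/a}$. By uniqueness and dominated convergence, $\theta$ depends continuously on $G$. So do $\nabla\Lambda_G(v)$ and $\nabla^2\Lambda_G(v)$, for each $v$. The fields $\nabla\Lambda_G$ are $1/a$-Lipschitz and $\Ca$ is compact, which proves the first assertion.

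Since $\Lambda_G$ and its gradient vanish at $0$, the function $\nabla^2\Lambda_G$ determines the Laplace transform of $\nu_G$, and hence $G$. The second assertion follows by compactness.
\end{proof}

\subsection{Sufficiency of slow oscillation}

Put $\Omega=\mathrm{osc}_{SU}+\mathrm{osc}_{SV}$. We prove that there is a constant $C$ such that, for $1\leq N<n$,
\begin{equation}\label{unif}
\sup_z\Da_2^\circ(\delta_z\Ka_n,\delta_z\La_n)\leq C^N\,\Omega(C^Nr^n)+Cq^{N/2}.
\end{equation}
Use the coupled chains from the proof of Theorem~\ref{th1}, now with centered shifts. Then $e_n=\sqrt{a_n}\,\Da_2^\circ(\delta_z\Ka_n,\delta_z\La_n)$. We estimate the two terms of (\ref{forced}) with $p=n-N$.

By Lemma~\ref{lem-contr}, for $k\geq p\geq1$ the map $w\mapsto\EE(Z_p\,|\,Z_k=w)$ is Lipschitz with constant $Cr^{k-p}$. Decomposing $Z_p$ into martingale increments gives
$$
\mathrm{Var}(Z_p)\leq\sum_{k=p}^nCr^{2(k-p)}\,d/a\leq C .
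$$
The same bound holds for $\wt Z_p$, and with $p+1$ in place of $p$. By (\ref{CS}), $|Q_p|\leq C$, uniformly in $p$, $n$ and $z$.

Next let $p<k\leq n$, and put $w=\bar m_k\circ\cdots\circ\bar m_n(z)$. The maps $\bar m_i$ are bi-Lipschitz and the transitions have bounded fourth central moments. Induction on the number of steps gives
$$
\EE\Vert Z_k-w\Vert^4\leq C^N\quad\mbox{and}\quad1+\Vert z\Vert\leq C^N(1+\Vert w\Vert).
$$
With (\ref{allk}), and after enlarging $C$, this yields $\Vert d_k\Vert\leq C^Nr^n(1+\Vert w\Vert)$. Now
$$
\Delta_k(Z_k)-\Delta_k(w)=\nabla\left(S_{w+d_k}\Phi_k-S_w\Phi_k\right)(Z_k-w).
$$
Therefore $\omega_k\leq C^N\Omega(C^Nr^n)$, and (\ref{unif}) follows from (\ref{forced}).

Under (i), Lemma~\ref{lem-slow} shows that $\Omega(\delta)\to0$ as $\delta\to0$. Letting $n\to\infty$ and then $N\to\infty$ in (\ref{unif}) proves (ii).

Suppose now that the Hessians satisfy the H\"older condition of the theorem. For $0\leq s\leq1$ we have $1+\Vert w\Vert\leq(1+\Vert w+su\Vert)(1+\Vert u\Vert)$. So $\Vert\wt w-w\Vert\leq\delta(1+\Vert w\Vert)$ implies
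$$
\Vert\nabla(S_{\wt w}\Phi_k-S_w\Phi_k)(u)\Vert\leq C\Vert u\Vert\,\delta^\gamma(1+\Vert u\Vert)^\gamma .
$$
Thus $\Omega(\delta)\leq C\delta^\gamma$. Taking $N=\lfloor\epsilon n\rfloor$ in (\ref{unif}), with $\epsilon>0$ small, gives an exponential rate.

\subsection{Necessity of slow oscillation}

Fix $\alpha$ and $\chi$, take $\beta=\tau\chi$, and indicate the dependence on $\tau$ by a superscript. Barred objects do not depend on $\tau$. For fixed $n$ and $z$, the quantities $f_n^\tau(z)$, $m_n^\tau(z)$ and $\sigma_n^\tau(z)$ are continuous in $\tau$. This follows by induction and dominated convergence, bounding $f_{n-1}^\tau$ below by its tangent at $0$.

The next lemma says that small changes of $\tau$ move a distant conditional mean over a whole ball, whose radius is proportional to the distance from the origin.

\begin{lem}\label{lem-cover}
Fix $n\geq2$ and a compact neighborhood $\Na$ of $\tau_0$ in the positive definite cone. There are $\delta,R>0$ with the following property. If $\Vert w\Vert\geq R$ and $\Vert\wt w-w\Vert\leq\delta\Vert w\Vert$, then there are $z\in\RR^d$ and $\tau\in\Na$ with
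$$
m_n^{\tau_0}(z)=w\quad\mbox{and}\quad m_n^\tau(z)=\wt w .
$$
\end{lem}
\begin{proof}
Constants in this proof, including those implied by $\asymp$, may depend on $n$ and $\Na$. For $1\leq k\leq n$, the map $\nabla F_k^\tau$ is bi-Lipschitz, uniformly in $\tau\in\Na$. Its mean under $\delta_z\Ka_k^\tau$ is $\chi_kz$. By (\ref{BL}), $\Vert\nabla F_k^\tau(m_k^\tau(z))-\chi_kz\Vert\leq C$. Using (\ref{der}), we get for all $z,v$,
$$
1+\Vert v-m_k^\tau(z)\Vert\asymp1+\Vert\nabla F_k^\tau(v)-\chi_kz\Vert\asymp1+\Vert z-\chi_k^{-1}\nabla\Phi_k(v)-m_{k-1}^\tau(v)\Vert .
$$
The maps $\Gamma_k(z,v):=(v,\,z-\chi_k^{-1}\nabla\Phi_k(v))$ are bi-Lipschitz bijections of $\RR^{2d}$, and they do not depend on $\tau$. Write $(X,Y):=\Gamma_1\circ\cdots\circ\Gamma_n$. Iterating down to $m_0^\tau(x)=\alpha+\tau\chi x$ gives
\begin{equation}\label{resid}
1+\Vert v-m_n^\tau(z)\Vert\asymp1+\Vert Y(z,v)-\tau\chi X(z,v)\Vert .
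\end{equation}

Given $w$, define $z$ by $m_n^{\tau_0}(z)=w$. Put $p(v)=\chi X(z,v)$ and $s(v)=Y(z,v)-\tau_0p(v)$. By (\ref{resid}), $\Vert s(w)\Vert\leq C$. Since $(X,Y)$ is bi-Lipschitz, it follows that $\Vert p(w)\Vert\geq c\Vert w\Vert-C$ for some $c>0$. For $\delta$ small and $R$ large, on the ball $\Vert v-w\Vert\leq2\delta\Vert w\Vert$ we therefore have
$$
\Vert p(v)\Vert\geq c\Vert w\Vert/2\quad\mbox{and}\quad\Vert s(v)\Vert\leq C(1+\delta\Vert w\Vert).
$$
On this ball, with $p=p(v)$ and $s=s(v)$, define the symmetric matrix
$$
\tau(v):=\tau_0+\frac{sp^\top+ps^\top}{\Vert p\Vert^2}-\frac{\langle s,p\rangle\,pp^\top}{\Vert p\Vert^4}.
$$
It is continuous in $v$, and $\Vert\tau(v)-\tau_0\Vert\leq3\Vert s\Vert/\Vert p\Vert$. So $\tau(v)\in\Na$ once $\delta$ and $1/R$ are small enough. Moreover $\tau(v)p=\tau_0p+s=Y(z,v)$. By (\ref{resid}), $\Vert v-m_n^{\tau(v)}(z)\Vert\leq C_1$, with $C_1$ independent of $w$, $\delta$ and $R$.

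Increase $R$ so that $\delta R\geq C_1$. The continuous map $v\mapsto\wt w+v-m_n^{\tau(v)}(z)$ then sends the closed ball with center $\wt w$ and radius $C_1$ into itself. By Brouwer's theorem it has a fixed point $v$, and $m_n^{\tau(v)}(z)=\wt w$.
\end{proof}

Assume (iv). Let $\epsilon>0$, and choose $\epsilon_1\leq\epsilon/\Vert\chi\Vert^2$ as in Lemma~\ref{lem-inj}. The sets
$$
E_N:=\{\tau~:~\Vert\sigma_n^\tau-\bar\sigma_n\Vert_\infty\leq\epsilon_1\ \mbox{ for all }n\geq N\},\qquad N\geq1,
$$
are closed, and their union is not meager. So some $E_N$ contains a compact neighborhood $\Na$ of a point $\tau_0$. Fix $n>N$, of either parity. For $\tau\in\Na$ and all $z,w$, we have
$$
\Vert S_{m_n^\tau(z)}F_n^\tau-S_{\bar m_n(z)}\bar F_n\Vert_*\leq\epsilon\quad\mbox{and}\quad\Vert S_wF_n^\tau-S_w\bar F_n\Vert_*\leq\epsilon .
$$
The first bound comes from (\ref{local}) and Lemma~\ref{lem-inj}. The second comes from the identity $\nabla^2(F_n^\tau-\bar F_n)=\chi_n(\sigma^\tau_{n-1}-\bar\sigma_{n-1})\chi_n^\top$.

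Thus $S_{m_n^\tau(z)}\bar F_n$ lies within $2\epsilon$ of a shape that does not depend on $\tau\in\Na$. By Lemma~\ref{lem-cover},
$$
\Vert S_{\wt w}\bar F_n-S_w\bar F_n\Vert_*\leq4\epsilon\quad\mbox{whenever }\Vert w\Vert\geq R\mbox{ and }\Vert\wt w-w\Vert\leq\delta\Vert w\Vert .
$$
On bounded sets, $w\mapsto S_w\bar F_n$ is uniformly continuous. Since $\epsilon$ is arbitrary and $\bar F_n$ depends only on the parity of $n$, both $\bar F_0$ and $\bar F_1$ are slow.

As $\bar m_n$ is bi-Lipschitz, the map $z\mapsto S_{\bar m_n(z)}\bar F_n$ is slowly oscillating. By (\ref{local}) and Lemma~\ref{lem-inj}, $\bar f_0$ and $\bar f_1$ are slow. Hence so are $U=\bar F_1-\bar f_0$ and $V=\bar F_0-\bar f_1$. Lemma~\ref{lem-slow} now gives (i), and Theorem~\ref{th3} is proved.\qed

\section{Some illustrations}\label{sec-ill}

\subsection{Some marginal potentials}

Let $\mu$ be the standard Gaussian law, and let $V$ be strongly convex with bounded Hessian. Condition (i) holds whenever $\nabla^2V$ has a limit at infinity. On the line, oscillating Hessians give all of the following cases.
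\begin{itemize}
\item If $V''(y)=2+\sin\log(1+y^2)$, then $|V'''(y)|\leq C/(1+|y|)$. The covariances converge uniformly, at an exponential rate.
\item If $V''(y)=2+\cos y$, then $(V*g)''(y)=2+e^{-1/2}\cos y$. Condition (i) fails.
\item If $V''(y)=2+\cos(y^2)$, then $V'(y)-2y$ converges at $\pm\infty$. So $(V*g)''$ tends to $2$, and the covariances again converge uniformly.
\end{itemize}

In higher dimension the criterion excludes very ordinary measures. A bounded shift in one coordinate is a small relative shift when another coordinate is large.

\begin{cor}
Under the assumptions of Theorem~\ref{th3}, let $d\geq2$, and suppose that $\eta$ is a non-Gaussian product measure. Then for every $\alpha$ and $\chi$, uniform convergence of the covariances fails for all $\tau$ outside a meager set.
\end{cor}
\begin{proof}
Write $V(y)=\sum_iv_i(y_i)$, where $v_1''$, say, is not constant. By the Fourier argument of Lemma~\ref{lem-slow}, the Gaussian smoothing of $v_1''$ takes different values at two points $s$ and $\wt s$. Compare $\nabla^2(V*g)$ at $(s,R,0,\ldots,0)$ and $(\wt s,R,0,\ldots,0)$, and let $R\to\infty$. This shows that (i) fails.
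\end{proof}

For example, keep $\mu$ standard Gaussian. Let $\eta$ be the equal mixture of the Gaussian laws with covariance $I$ and means $(\pm\theta,0,\ldots,0)$, where $0<\theta<1$. Up to a constant,
$$
V(y)=\Vert y\Vert^2/2-\log\cosh(\theta y_1).
$$
For $d=1$, the covariances converge uniformly and exponentially fast for every reference. For $d\geq2$, they generically do not converge uniformly. The exceptional set is not always empty: when $\beta=\tau=I$, the algorithm acts on each coordinate separately and the one-dimensional result applies.

\subsection{Gradient and Hessian of Sinkhorn potentials}

Write $\Ka_0(x,dy)=e^{-W(x,y)}dy$. Let $(U_n,V_n)$ and $(\mathbb U,\mathbb V)$ be the Sinkhorn and Schr\"odinger potentials, in the notation of \cite{dm}. The corresponding bridges have densities $e^{-U_n(x)-W(x,y)-V_n(y)}$ and $e^{-\mathbb U(x)-W(x,y)-\mathbb V(y)}$. Up to additive constants,
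$$
U_{2n}-\mathbb U=f_{2n}-\bar f_{2n}\quad\mbox{and}\quad V_{2n+1}-\mathbb V=f_{2n+1}-\bar f_{2n+1}.
$$
Since $\chi$ is invertible, (\ref{der}) translates the three theorems as follows.

\begin{cor}
Under (\ref{low}), for all $n\geq1$ and $x\in\RR^d$,
$$
\Vert\nabla(U_{2n}-\mathbb U)(x)\Vert+\Vert\nabla^2(U_{2n}-\mathbb U)(x)\Vert_F\leq c\left(r^{2n}(\Vert\alpha\Vert+M)+r^{4n}\Vert x\Vert\right),
$$
where $c$ depends only on $a_u,a_v,\Vert\chi\Vert,\Vert\beta\Vert$. The same bound holds for $V_{2n+1}-\mathbb V$. The resulting radius $o(r^{-4n})$ of uniform convergence of the Hessians cannot be enlarged in general.

If $\nabla^2U$ and $\nabla^2V$ are also bounded, then $\nabla^2U_{2n}$ and $\nabla^2V_{2n+1}$ converge uniformly on $\RR^d$ for every reference if and only if $\nabla^2(U*g)$ and $\nabla^2(V*g)$ are slowly oscillating.
\end{cor}

Lemma~\ref{lem-one} uses global convexity. We leave open whether the criterion extends to the marginals of \cite{dm} that are log-concave only at infinity.

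\end{document}
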